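\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathcal M}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Diag}{Diag}

\title{One Local Minimum:\\ Neuron Identifiability at No Cost in Feature Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parameter symmetry breaking is meant to make independently trained networks agree neuron by neuron. Existing guarantees rely on large fixed weights, which suppress feature learning, and it has been suggested that this price is inherent. We show that it is not. An arbitrarily small fixed rescaling of the weights gives a two-layer ReLU network with weight decay \emph{exactly one local minimum}, and this minimum is arbitrarily close to optimal among networks of all widths. With the logistic loss and a rescaling that depends on the sign of each weight, this holds with high probability for every dataset in general position. The width must exceed the sample size and be of order $r^2/\gamma$, where $r$ counts the optimal features and $\gamma$ measures their separation. We classify the local minima created by small rescalings as stable assignments of features to neurons, and deduce that the order $r^2$ is necessary. Randomly pruned networks on incoherent data also have a single local minimum, whereas small fixed offsets leave exponentially many. Training with arbitrarily small random perturbations reaches the unique minimum from every initialization. At any depth, the same mechanism selects a single copy of a given solution.
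\end{abstract}

\section{Introduction}

The hidden neurons of a network are interchangeable, so every solution of the training problem has many copies in weight space. Independent runs end at different copies. This is a main reason why linear mode connectivity (LMC) tends to appear only after the neurons of two networks have been matched \citep{frankle,entezari,ainsworth}. Symmetry breaking attacks the problem inside the architecture \citep{lim,ziyin}. Its ideal outcome is a network in which the data alone decide which neuron computes which feature.

\citet{burgin} call this property \emph{neuron identifiability}. They study it for effective weights $F+D\odot W$, where the offset $F$ and the rescaling $D$ are fixed and $W$ is trained. When $F$ dominates the trained weights, they prove that reassigning features to other neurons is expensive in weight norm, and they bound the interpolation error. They also prove that this regime inherits the limitations of random features, and they posit a general tradeoff between identifiability and feature learning. The rescaling $D$ plays a minor part in their account. On incoherent data it changes the cost of a feature very little, and in their image experiments it does not yield LMC by itself.

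However, a unique cheapest assignment is not enough for a local search method. A tiny generic perturbation already breaks the tie between the copies of a solution, but the more expensive copies may remain local minima. This leads to the following question.

\begin{tcolorbox}
Can symmetry breaking leave a network with a single local minimum, without restricting the features that the network learns?
\end{tcolorbox}

\noindent\textbf{Our Contributions.}
The answer is yes, with $F=0$ and $D$ arbitrarily close to the all-ones matrix.
\begin{itemize}
\item We introduce \emph{neuron hashing}, a data-independent rescaling under which a two-layer ReLU network has exactly one local minimum (Theorem~\ref{thm:main}). This minimum learns the optimal features of the standard network. Hence the posited tradeoff is not a consequence of identifiability.
\item We determine the local minima for small rescalings in general (Theorem~\ref{thm:class}), and show that the quadratic width in our theorem is necessary (Theorem~\ref{thm:lower}).
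\item We obtain a single local minimum for an existing architecture, random sparse networks, in the limit of vanishing coherence (Theorem~\ref{thm:sparse}).
\item We deduce that independent runs of perturbed descent converge to identical weights (Corollary~\ref{cor:train}). Small offsets instead leave exponentially many local minima (Proposition~\ref{prop:offset}). In deep networks, hashing selects one copy of a given solution (Theorem~\ref{thm:deep}).
\end{itemize}

Weak rescalings suffice for a simple reason. A ReLU feature can be moved gradually into an empty neuron without changing the function, and the penalty is affine along the way. Any price difference therefore gives a descent direction. The difficulty is that features can block one another by occupying the cheap neurons, and that the features themselves depend on the rescaling.

\section{Related Work}

\noindent\textbf{Landscapes with Weight Decay.}
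Two-layer training with weight decay has a convex counterpart \citep{bach,pilanci}. An empty neuron at a local minimum certifies global optimality \citep{haeffele}, and we use this idea. With more neurons than samples, all sublevel sets are connected \citep{kim}, but the minimizers form a large continuum; \citet{eshima} compute its dimension for scalar inputs. The closest work is by \citet{liang}, who give each neuron a generic weight decay coefficient. They show that every local minimum then has an empty neuron and, under a margin assumption, small test error. We borrow their device for producing empty neurons. Their penalties rank the neurons in the same way for all features, so for nearly equal coefficients at least $r!$ local minima remain (Theorem~\ref{thm:class}). We know of no earlier result that gives a unique local minimum for a ReLU network that learns several features on general data.

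\noindent\textbf{Symmetry Breaking and LMC.}
Nonuniform regularization orders the latent units of linear autoencoders, leaving only sign ambiguities \citep{bao}. For nonlinear networks, \citet{ferbach} prove LMC after alignment. \citet{lim} and \citet{ziyin} prove that their architectures remove exact symmetries, and \citet{burgin} give the quantitative theory described above. None of these three works controls the number of local minima. Our construction adapts consistent hashing \citep{karger}, with neurons as servers and features as keys.

\section{Preliminaries}

\subsection{Symmetry Breaking and Realization Costs}

Let $X\in\R^{n\times d}$ have the inputs $x_1,\dots,x_n$ as rows; a bias can be included as a constant coordinate. Let $\eta=\mathrm{ReLU}$ and $\lambda>0$, and let $L:\R^n\to[0,\infty)$ be strictly convex and $C^1$, such as the squared or logistic loss. A network of width $m$ has output weights $a_i$ and effective input weights $v_i$, the rows of $V=F+D\odot W$. Its training objective is
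\[
J=L(z)+\frac\lambda2\big(\|a\|^2+\|W\|_F^2\big),\qquad z=\sum_{i=1}^m a_i\,\eta(Xv_i).
\]
We write $J_0$ for the standard case $V=W$, and we use $\theta=(a,V)$ as coordinates. If $F=0$ and $D$ is positive, then
\begin{equation}\label{eq:J}
J(\theta)=L(z)+\frac\lambda2\sum_{i=1}^m\big(a_i^2+N_i(v_i)^2\big),
\end{equation}
where $N_i(v)^2=\sum_c v_c^2/D_{ic}^2$. The function $N_i$ plays the role of the realization cost of \citet{burgin}.

More generally, a \emph{cost} is a positively homogeneous $N:\R^d\to[0,\infty)$ whose square is $C^1$ and strongly convex. A cost is convex, and $N(v+v')<N(v)+N(v')$ unless $v,v'$ lie on a common ray. It is \emph{$\beta$-close} if $|N(v)-\|v\||\le\beta\|v\|$ for all $v$. Local minima need not be strict, and we count them as points, not modulo any symmetry.

\subsection{Setup and Assumptions}

Define the variation norm
\[
\Omega(z)=\min\Big\{\sum_l|\mu_l| \;:\; z=\sum_l\mu_l\,\eta(Xu_l),\ \|u_l\|=1\Big\},
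\]
with value $+\infty$ if there is no such representation. We have $|a_i|\|v_i\|\le\frac12(a_i^2+\|v_i\|^2)$, with equality after rescaling the neuron. Thus the minimum of $J_0$ over all widths is
\[
J^*=\min_z\;L(z)+\lambda\Omega(z).
\]
The minimizer $z^*$ is unique. To predictions $z$ we associate the \emph{residual} $\rho=-\nabla L(z)$ and the function $\psi_\rho(v)=\langle\rho,\eta(Xv)\rangle$. Then $z^*$ and its residual $\rho^*$ are characterized by
\begin{equation}\label{eq:opt}
|\psi_{\rho^*}(v)|\le\lambda\|v\|\quad\text{for all }v,\qquad \langle\rho^*,z^*\rangle=\lambda\Omega(z^*).
\end{equation}

An \emph{optimal feature} is a pair $(s,u)$ of a sign and a unit vector with $s\psi_{\rho^*}(u)=\lambda$. Networks that attain $J^*$ use only these features. They are finite in number. Indeed, $\psi_{\rho^*}$ is linear on each of finitely many convex cones, and two optimal features $(s,u)\ne(s,u')$ in one cone would give $s\psi_{\rho^*}(u+u')=2\lambda>\lambda\|u+u'\|$. We denote them by $(s_1,u_1),\dots,(s_r,u_r)$ and exclude the trivial case $r=0$. The following is assumed for all two-layer results.

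\begin{assumption}[Regularity]\label{ass}
For each $j$, the inputs orthogonal to $u_j$ are linearly independent, and the corresponding entries of $\rho^*$ are nonzero.
\end{assumption}

For the logistic loss, this holds for arbitrary labels whenever the inputs are in general position in their span. By this we mean that the span has dimension $k$ and any $k$ inputs are independent. Indeed, no residual vanishes, and $u_j$ lies in the span, so fewer than $k$ inputs are orthogonal to it.

Some secondary results need more. We call the data \emph{nondegenerate} if the vectors $\eta(Xu_j)$ are linearly independent and $z^*=\sum_j\mu_js_j\eta(Xu_j)$ with all $\mu_j>0$. In that case $r\le n$.

\section{Neuron Identifiability}\label{sec:ident}

\subsection{Neuron Hashing}

The \emph{signature} of $v\in\R^d$ is either $\pi(v)=v^{\odot2}$ (\emph{plain}) or $\pi(v)=(\eta(v)^{\odot2},\eta(-v)^{\odot2})$ (\emph{signed}). Draw independently a standard Gaussian matrix $Q$ with two rows, points $p_1,\dots,p_m$ uniform on the unit circle, and $\tau_1,\dots,\tau_m$ uniform on $[0,1]$. \emph{Neuron hashing} of strength $\eps$ uses the costs
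\begin{equation}\label{eq:hash}
N_i(v)^2=(1+\eps^2\tau_i)\|v\|^2-\eps\,p_i^\top Q\,\pi(v).
\end{equation}
A feature $u$ is thus cheapest at the neurons whose positions $p_i$ are nearest to the direction of $Q\pi(u)$. With the plain signature, this is the architecture
\[
F=0,\qquad D_{ic}=\big(1+\eps^2\tau_i-\eps\,p_i^\top Q_{:,c}\big)^{-1/2}.
\]
With the signed signature, each weight has one such factor when it is positive and another when it is negative. The \emph{separation} of the optimal features is
\[
\gamma=\min_{j\ne j'}\ \sin\angle\big(\pi(u_j),\pi(u_{j'})\big)\qquad(\gamma=1\text{ if }r=1).
\]
For the signed signature, $\gamma$ is always positive. For the plain one, it is positive unless two of the $u_j$ agree up to the signs of their coordinates.

\begin{theorem}[One local minimum]\label{thm:main}
Let $\gamma>0$ and $\delta\in(0,1)$. There is $\eps_0>0$ such that, for every $\eps\in(0,\eps_0]$ and every width
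\[
m\ \ge\ \max\Big\{n+1,\ \frac{20\,r^2}{\gamma\,\delta}\Big\},
\]
the following holds with probability at least $1-\delta$. The objective \eqref{eq:J} with costs \eqref{eq:hash} has exactly one local minimum $\theta^\star$, and $J(\theta^\star)=(1+O(\eps))J^*$. As $\eps\to0$, the predictions of $\theta^\star$ tend to $z^*$, and the sign and direction of each nonzero neuron approach the set of optimal features. Both $\eps_0$ and these error bounds are independent of $m$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The network is identifiable in the strongest possible sense, and yet it solves the variation norm problem, which is the standard model of feature learning in two layers \citep{bach}. In particular, generalization bounds that depend only on the training loss and the weight norm carry over as $\eps\to0$. The hardness theorem of \citet{burgin} is unaffected, since it concerns dominant offsets.

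\subsection{Local Minima as Stable Assignments}

Theorem~\ref{thm:main} follows from a deterministic criterion. For a small angle $\varphi$, let $B_j$ be the closed circular cone of half-angle $\varphi$ around $u_j$. Neuron $i$ \emph{hosts} feature $j$ if $\sign a_i=s_j$ and $v_i\in B_j\setminus\{0\}$. Write $i\prec_j i'$ if $N_i<N_{i'}$ on $B_j\setminus\{0\}$. We call the costs \emph{separating} if there are disjoint sets $A_1,\dots,A_r\subseteq[m]$ and two-element sets $R_j\subseteq A_j$ such that, for every $j$,
\begin{itemize}
\item[(S1)] $i\prec_j i'$ whenever $i\in R_j$ and $i'\notin A_j$;
\item[(S2)] any two distinct neurons of $R_1\cup\dots\cup R_r$ are comparable under $\prec_j$.
\end{itemize}
We call them \emph{generic} if, on each closed ball with rational center and radius, all minimizers of $J$ have the same vector $(\|v_i\|)_{i\le m}$. The terms $\tau_i$ in \eqref{eq:hash} ensure this almost surely (Lemma~\ref{lem:generic}).

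\begin{theorem}[Criterion]\label{thm:crit}
For every sufficiently small $\varphi$ there is $\beta>0$ with the following property. If $m>n$ and the costs are $\beta$-close, separating and generic, then $J$ has exactly one local minimum.
\end{theorem}

For nondegenerate data we can list all local minima. Fix any matrix $E$ with $m\ge r$ rows, let $\tau\in[0,1]^m$, and set
\begin{equation}\label{eq:tilt}
N_i(v)^2=(1+\eps^2\tau_i)\|v\|^2+\eps\,(E\pi(v))_i,\qquad c_{ij}=(E\pi(u_j))_i .
\end{equation}
We call $c_{ij}$ the \emph{price} of feature $j$ at neuron $i$. An injection $\sigma:[r]\to[m]$ is a \emph{stable assignment} if $c_{\sigma(j)j}<c_{ij}$ for every $j$ and every $i$ outside the image of $\sigma$.

\begin{theorem}[Classification]\label{thm:class}
Let the data be nondegenerate, and let each column of $(c_{ij})$ have distinct entries. For all sufficiently small $\eps>0$:
\begin{itemize}
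\item[(a)] for each stable assignment $\sigma$ there is a local minimum in which neuron $\sigma(j)$ hosts feature $j$ and all other neurons are zero;
\item[(b)] if $m>n$, then for almost every $\tau$ this is a bijection between stable assignments and local minima.
\end{itemize}
\end{theorem}

The two theorems are proved in Appendices~\ref{app:crit} and~\ref{app:class}. They show that the number of local minima depends on how the features rank the neurons, and not on the size of the price differences. If all features share one ranking, there are $r!$ stable assignments. If $u_j=-u_{j'}$, the two features have equal prices under every plain rescaling and can always be swapped. This explains the need for the signed signature.

\subsection{Quadratic Width Is Necessary}

\begin{theorem}[Birthday bound]\label{thm:lower}
For each $r\ge2$ there is a nondegenerate regression dataset in $\R^r$ that satisfies Assumption~\ref{ass}, has $n=O(r^2)$ samples, and has $r$ optimal features with $\gamma=1$, such that the following holds. Let $m\ge r$ and $d\ge 2m$, and place the dataset on a uniformly random set of $r$ coordinates of $\R^d$. For any $E$ with distinct entries in each column, with probability at least
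\[
1-\exp\big(-r(r-1)/(4m)\big),
\]
the costs \eqref{eq:tilt} give at least two local minima for all sufficiently small $\eps$.
\end{theorem}

See Appendix~\ref{app:lower} for the proof. On this family, all such rescalings fail at width $o(r^2)$, while hashing succeeds at width $O(r^2/\delta)$.

\subsection{Sparse Networks}

The phenomenon also occurs without a designed rescaling. Take a dataset in $\R^k$ that satisfies Assumption~\ref{ass}, and embed it in $\R^d$ by a uniformly random isometry $U\in\R^{d\times k}$. Let $F=0$ and $D=M/\sqrt q$, where the mask $M$ has independent $\mathrm{Bernoulli}(q)$ entries and $0<q<1$.

\begin{theorem}[Random masks]\label{thm:sparse}
Suppose $|\langle u_j,u_{j'}\rangle|\le\chi<1$ for all $j\ne j'$. For every fixed $m>n$,
\[
\liminf_{d\to\infty}\ \P\big(J\text{ has exactly one local minimum}\big)\ \ge\ 1-2r^2\,m^{-(1-\chi^2)/(2+\chi^2)} .
\]
\end{theorem}

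The proof is in Appendix~\ref{app:sparse}. This is the incoherent regime, in which \citet{burgin} show that the costs of all neurons become nearly equal. The remaining differences, of order $d^{-1/2}$, still remove all local minima but one. This is compatible with the high barriers that they measure for masks after a fixed number of epochs. Such weak forces act slowly, and gradient descent cannot revive an empty neuron without noise.

\section{Linear Mode Connectivity}\label{sec:lmc}

\subsection{Independent Runs Coincide}

A random sequence $(\theta_t)$ is a \emph{perturbed descent} of radius $\omega>0$ if
\[
J(\theta_{t+1})\le\min\{J(\theta_t),\,J(\theta_t+\zeta_t)\},
\]
where $\zeta_t$ is uniform in the ball of radius $\omega$ and independent of the past. This covers any descent method that is interleaved with small random trial steps, as in \citet{solis}. The steps may be taken in either the trainable or the effective weights.

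\begin{corollary}[Convergence from every initialization]\label{cor:train}
Suppose $J$ has exactly one local minimum $\theta^\star$, as in Theorem~\ref{thm:main} or~\ref{thm:sparse}.
\begin{itemize}
\item[(a)] Every perturbed descent, of any radius, converges to $\theta^\star$ almost surely.
\item[(b)] For the squared or logistic loss, alternate two steps: run subgradient flow to a critical accumulation point, then add $\zeta_t$. If $\omega$ is small enough, then almost surely all but finitely many of the flows end at $\theta^\star$.
\end{itemize}
\end{corollary}

The proofs for this section are in Appendix~\ref{app:lmc}. By the corollary, any number of independent runs can be averaged without alignment, and the barrier tends to zero.

Conversely, nearly optimal networks are linearly connected only if they nearly coincide. If $J_0(\theta),J_0(\theta')\le J^*+\xi$, then the bound $J_0\ge J^*$ at the midpoint and the parallelogram law give
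\begin{equation}\label{eq:barrier}
L(z_{\rm mid})-\tfrac12\big(L(z)+L(z')\big)\ \ge\ \tfrac\lambda8\|\theta-\theta'\|^2-\xi .
\end{equation}
Here $z$, $z'$ and $z_{\rm mid}$ are the predictions at $\theta$, $\theta'$ and $(\theta+\theta')/2$.

\subsection{Offsets vs.\ Rescalings}

Small offsets also preserve feature learning, but their effect on the landscape is very different.

\begin{proposition}[Small offsets]\label{prop:offset}
Let the data be nondegenerate, with $r\ge2$ and $u_1\ne-u_2$. Let $D$ be the all-ones matrix and $F=\sigma_FG$, with $G$ standard Gaussian. There is $c>0$ such that the following holds with probability tending to one as $m\to\infty$. For all sufficiently small $\sigma_F>0$, the objective has at least $2^{cm}$ local minima, and two of them have a midpoint barrier of at least $c$.
\end{proposition}

An offset rewards a neuron to first order in its norm. Each neuron therefore holds on to any feature that is positively correlated with its offset.

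\subsection{Deep Networks}

Consider a ReLU network with $H$ hidden layers of width $m$, effective weights $V^{(1)},\dots,V^{(H+1)}$, any number of outputs, and any continuous nonnegative training loss. Let $J_0$ be the loss plus standard weight decay. Hash each hidden layer $\ell$ independently with strength $\eps\kappa^{\ell-1}$ and $\tau=0$. The objective becomes
\[
J_\eps=J_0+\frac{\lambda\eps}2\,\Pi,\qquad
\Pi(\theta)=-\sum_{\ell=1}^H\kappa^{\ell-1}\sum_{i=1}^m p_i^{(\ell)\top}Q^{(\ell)}\pi(v_i^{(\ell)}).
\]

Fix a narrow network $Y=(Y^{(1)},\dots,Y^{(H+1)})$ with at most $r$ neurons per hidden layer. Suppose that in each hidden layer its rows are nonzero and have separation at least $\gamma>0$. The set $\M$ of \emph{copies} of $Y$ consists of the networks
\[
V^{(\ell)}=Z_\ell\,Y^{(\ell)}Z_{\ell-1}^\top .
\]
Here $Z_0$ and $Z_{H+1}$ are identities. Every other $Z_\ell$ is nonnegative, with $m$ rows, unit columns, and at most one nonzero entry per row. These are all permutations and splittings of the neurons of $Y$. They compute the same function and have the same norm, so $J_0$ is constant on $\M$.

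An \emph{$\omega$-minimum} is a point that minimizes the objective on the open ball of radius $\omega$ around itself. Perturbed descent accumulates only at such points (Lemma~\ref{lem:descent}).

\begin{theorem}[One copy at any depth]\label{thm:deep}
Let $m\ge20Hr^2/(\gamma\delta)$, and fix a sufficiently small $\kappa>0$. With probability at least $1-\delta$ there is a copy $\theta^\star\in\M$ such that, for every $\omega>0$:
\begin{itemize}
\item[(a)] if $\theta_\eps$ are $\omega$-minima of $J_\eps$ with $\dist(\theta_\eps,\M)\to0$ as $\eps\to0$, then $\theta_\eps\to\theta^\star$;
\item[(b)] such $\theta_\eps$ exist if $J_0(\theta)>J_0|_\M$ whenever $0<\dist(\theta,\M)\le2\omega$.
\end{itemize}
\end{theorem}

In this limit, two runs that learn $Y$ up to symmetry learn it in the same neurons. The theorem does not exclude other, inequivalent minima.

\section{Conclusion}

Identifiability and feature learning are compatible. An arbitrarily weak rescaling turns the many minima of a two-layer ReLU network into one, provided that different features prefer different neurons. The price is a width quadratic in the number of features.

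Our results concern the landscape and the long-run behavior of training. The threshold $\eps_0$ depends on the data, unperturbed gradient descent can stall at critical points that are not minima, and we give no running time. A general polynomial bound is not to be expected, since training with weight decay is NP-hard \citep{wang}. Natural next steps are convergence rates on structured data, experiments with the revival of empty neurons, and extensions to attention.

\begin{thebibliography}{99}\small\setlength{\itemsep}{0pt}
\bibitem[Ainsworth et al.(2023)]{ainsworth} S. Ainsworth, J. Hayase, S. Srinivasa. Git Re-Basin: Merging models modulo permutation symmetries. ICLR, 2023.
\bibitem[Alon et al.(1986)]{abi} N. Alon, L. Babai, A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. \emph{J. Algorithms} 7, 1986.
\bibitem[Bach(2017)]{bach} F. Bach. Breaking the curse of dimensionality with convex neural networks. \emph{JMLR} 18, 2017.
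\bibitem[Bao et al.(2020)]{bao} X. Bao, J. Lucas, S. Sachdeva, R. Grosse. Regularized linear autoencoders recover the principal components, eventually. NeurIPS, 2020.
\bibitem[Bolte et al.(2007)]{bolte} J. Bolte, A. Daniilidis, A. Lewis, M. Shiota. Clarke subgradients of stratifiable functions. \emph{SIAM J. Optim.} 18, 2007.
\bibitem[B\"urgin et al.(2026)]{burgin} V. B\"urgin, D. Herbst, Y.-W. E. Lin, S. Jegelka. Beyond structural symmetries: Linear mode connectivity via neuron identifiability. ICML, 2026. arXiv:2606.04754.
\bibitem[Davis et al.(2020)]{davis} D. Davis, D. Drusvyatskiy, S. Kakade, J. Lee. Stochastic subgradient method converges on tame functions. \emph{Found. Comput. Math.} 20, 2020.
\bibitem[Entezari et al.(2022)]{entezari} R. Entezari, H. Sedghi, O. Saukh, B. Neyshabur. The role of permutation invariance in linear mode connectivity of neural networks. ICLR, 2022.
\bibitem[Eshima and Yamada(2026)]{eshima} H. Eshima, M. Yamada. Effects of width-dependent model hyperparameters and $\ell_2$-regularization on the loss landscape of two-layer ReLU networks. arXiv:2607.16720, 2026.
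\bibitem[Ferbach et al.(2024)]{ferbach} D. Ferbach, B. Goujaud, G. Gidel, A. Dieuleveut. Proving linear mode connectivity of neural networks via optimal transport. AISTATS, 2024.
\bibitem[Frankle et al.(2020)]{frankle} J. Frankle, G. K. Dziugaite, D. Roy, M. Carbin. Linear mode connectivity and the lottery ticket hypothesis. ICML, 2020.
\bibitem[Haeffele and Vidal(2017)]{haeffele} B. Haeffele, R. Vidal. Global optimality in neural network training. CVPR, 2017.
\bibitem[Karger et al.(1997)]{karger} D. Karger, E. Lehman, T. Leighton, R. Panigrahy, M. Levine, D. Lewin. Consistent hashing and random trees. STOC, 1997.
\bibitem[Kim et al.(2025)]{kim} S. Kim, A. Mishkin, M. Pilanci. Exploring the loss landscape of regularized neural networks via convex duality. ICLR, 2025. arXiv:2411.07729.
\bibitem[Liang et al.(2021)]{liang} S. Liang, R. Sun, R. Srikant. Achieving small test error in mildly overparameterized neural networks. arXiv:2104.11895, 2021.
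\bibitem[Lim et al.(2024)]{lim} D. Lim, T. Putterman, R. Walters, H. Maron, S. Jegelka. The empirical impact of neural parameter symmetries, or lack thereof. NeurIPS, 2024.
\bibitem[O'Donnell(2014)]{odonnell} R. O'Donnell. \emph{Analysis of Boolean Functions}, Chapter 11. Cambridge University Press, 2014.
\bibitem[Pilanci and Ergen(2020)]{pilanci} M. Pilanci, T. Ergen. Neural networks are convex regularizers. ICML, 2020.
\bibitem[Solis and Wets(1981)]{solis} F. Solis, R. Wets. Minimization by random search techniques. \emph{Math. Oper. Res.} 6, 1981.
\bibitem[Wang and Pilanci(2023)]{wang} Y. Wang, M. Pilanci. Polynomial-time solutions for ReLU network training: A complexity classification via Max-Cut and zonotopes. Preprint, 2023.
\bibitem[Ziyin et al.(2025)]{ziyin} L. Ziyin, Y. Xu, I. Chuang. Remove symmetries to control model expressivity and improve optimization. ICLR, 2025.
\end{thebibliography}

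\appendix

\section{Structure of Local Minima}

A neuron is \emph{empty} if $a_i=0$ and $v_i=0$, and \emph{active} if both are nonzero. The symbols $z$ and $\rho$ denote the predictions and the residual of the network $\theta$ under discussion.

\begin{lemma}[Localization]\label{lem:local}
For sufficiently small $\varphi$, the cones $B_j$ meet only at $0$, and there are an arbitrarily small neighborhood $\mathcal O$ of $z^*$ and $\beta\in(0,\frac12)$ with these properties.
\begin{itemize}
\item[(a)] If $z\in\mathcal O$, then $s_j\psi_\rho$ is concave on $B_j$ for every $j$.
\item[(b)] Let $z\in\mathcal O$, let $N$ be $\beta$-close, and suppose $s\psi_\rho(v)\ge\lambda N(v)$ for a sign $s$ and some $v\ne0$. Then $s=s_j$ and $v\in\operatorname{int}B_j$ for some $j$.
\item[(c)] For $\beta$-close costs and any width, $J(\theta)\le(1+\beta)J^*$ implies $z\in\mathcal O$.
\end{itemize}
\end{lemma}

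\begin{proof}
(a) Let $K=\{b:x_b^\top u_j=0\}$. For $b\in K$, Assumption~\ref{ass} gives a vector $v$ with $x_b^\top v=1$ that is orthogonal to the other inputs indexed by $K$. For small $t>0$, \eqref{eq:opt} yields
\[
s_j\rho_b^*\,t=s_j\big[\psi_{\rho^*}(u_j+tv)+\psi_{\rho^*}(u_j-tv)-2\psi_{\rho^*}(u_j)\big]
\le\lambda\big(\|u_j+tv\|+\|u_j-tv\|-2\big)=O(t^2).
\]
Hence $s_j\rho_b^*\le0$. The inequality is strict by assumption, so it persists for $z$ near $z^*$. Choose $\varphi$ so small that $x_b^\top v$ has constant sign on $B_j\setminus\{0\}$ for all $b\notin K$. On $B_j$, the function $s_j\psi_\rho$ is then a linear function plus negative multiples of ReLUs.

(b) The pairs $(s,v)$ with $\|v\|=1$ that lie outside $\bigcup_j\{s_j\}\times\operatorname{int}B_j$ form a compact set, on which $s\psi_{\rho^*}(v)<\lambda$. Shrinking $\mathcal O$ and $\beta$ gives $s\psi_\rho(v)<(1-\beta)\lambda$ on this set.

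(c) Since $\Omega(z)\le\sum_i|a_i|\|v_i\|$ and $L\ge0$, we have
\begin{equation}\label{eq:lowerJ}
J(\theta)\ge(1-\beta)\big(L(z)+\lambda\Omega(z)\big).
\end{equation}
So $L(z)+\lambda\Omega(z)\le\frac{1+\beta}{1-\beta}J^*$. The function $L+\lambda\Omega$ has compact sublevel sets and the unique minimizer $z^*$, so the claim holds for small $\beta$.
\end{proof}

\begin{lemma}[Necessary conditions]\label{lem:first}
At a local minimum, every neuron is empty or active.
\begin{itemize}
\item[(a)] If $i$ is empty, then $|\psi_\rho|\le\lambda N_i$ everywhere.
\item[(b)] If $i$ is active, then $|a_i|=N_i(v_i)$. The function $\lambda N_i-\sign(a_i)\psi_\rho$ vanishes at $v_i$ and has nonnegative directional derivatives there.
\end{itemize}
\end{lemma}

\begin{proof}
If exactly one of $a_i,v_i$ vanishes, shrinking the other lowers $J$. Replacing an empty neuron by $t(sN_i(v),v)$ with $t>0$ changes $J$ by $t^2N_i(v)\big(\lambda N_i(v)-s\psi_\rho(v)\big)+o(t^2)$. This gives (a).

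For an active neuron, the variation $(ta_i,v_i/t)$ gives $|a_i|=N_i(v_i)$, and varying $a_i$ gives $\psi_\rho(v_i)=\lambda a_i$. So the function in (b) vanishes at $v_i$. Its directional derivatives, multiplied by $|a_i|$, are those of $J$ with respect to $v_i$.
\end{proof}

If every neuron of $\theta$ is empty or satisfies (b), then the penalty equals $\langle\rho,z\rangle$, so that
\begin{equation}\label{eq:value}
J(\theta)=L(z)+\langle\rho,z\rangle .
\end{equation}
For any other network $\theta'$, the arithmetic--geometric mean inequality then gives
\begin{equation}\label{eq:cert}
J(\theta')-J(\theta)\ \ge\ \big[L(z')-L(z)+\langle\rho,z'-z\rangle\big]+\sum_i\big(\lambda|a_i'|N_i(v_i')-a_i'\psi_\rho(v_i')\big).
\end{equation}
By strict convexity, the bracket is positive unless $z'=z$. Define the \emph{slack} $\Delta_{ij}=\lambda N_i-s_j\psi_\rho$.

\begin{lemma}[Hosts]\label{lem:host}
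Take $\varphi,\beta$ from Lemma~\ref{lem:local} and $\beta$-close costs. Let $\theta$ be a local minimum with an empty neuron. Then $J(\theta)\le(1+\beta)J^*$, and every active neuron hosts exactly one feature. Moreover:
\begin{itemize}
\item[(a)] if $i$ hosts $j$, then $\Delta_{ij}\ge0$ on $B_j$, with equality only on the ray through $v_i$;
\item[(b)] if $i'$ hosts $j$ and $i\prec_ji'$, then $i$ hosts a feature other than $j$.
\end{itemize}
\end{lemma}

\begin{proof}
The empty neuron gives $|\psi_\rho(v)|\le(1+\beta)\lambda\|v\|$. By \eqref{eq:value} and convexity,
\[
J(\theta)\le L(z^*)+\langle\rho,z^*\rangle\le L(z^*)+(1+\beta)\lambda\Omega(z^*)\le(1+\beta)J^*.
\]
Thus $z\in\mathcal O$. By Lemmas~\ref{lem:first}(b) and~\ref{lem:local}(b), each active neuron hosts exactly one feature.

(a) The slack $\Delta_{ij}$ is convex on $B_j$. It vanishes at $v_i$ with nonnegative directional derivatives, so it is nonnegative on $B_j$. A zero $v'\in B_j$ off the ray would give $\Delta_{ij}(v_i+v')<0$, because $N_i$ is strictly subadditive on this pair and $s_j\psi_\rho$ is superadditive on $B_j$.

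(b) We have $\Delta_{ij}(v_{i'})<\Delta_{i'j}(v_{i'})=0$. So $i$ is not empty, by Lemma~\ref{lem:first}(a), and it does not host $j$, by part (a).
\end{proof}

\begin{lemma}[Genericity]\label{lem:generic}
Replacing each $N_i^2$ by $N_i^2+t_i\|\cdot\|^2$ gives generic costs for almost every $t\in\R^m$ for which these are costs. For generic costs, the vectors $\eta(Xv_i)$ of the active neurons at any local minimum are linearly independent. In particular, there is an empty neuron if $m>n$.
\end{lemma}

\begin{proof}
For a closed ball $\mathcal B$, the function $t\mapsto\min_{\mathcal B}\big(J+\frac\lambda2\sum_it_i\|v_i\|^2\big)$ is finite and concave, so it is differentiable almost everywhere. Each minimizer supplies the supergradient $\frac\lambda2(\|v_i\|^2)_i$, which is unique at points of differentiability. There are countably many rational balls, and the first claim follows.

A local minimum minimizes $J$ on some rational ball that contains it in its interior. Suppose $\sum_ic_ia_i\eta(Xv_i)=0$ with $c\ne0$ supported on active neurons. Multiplying $(a_i,v_i)$ by $\sqrt{1+tc_i}$ preserves $z$ and makes $J$ affine in $t$. By minimality, $J$ is constant for small $|t|$. This produces minimizers on the ball with different norms $\|v_i\|$, which contradicts genericity.
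\end{proof}

\section{Proofs from Section~\ref{sec:ident}}

\subsection{Proof of Theorem~\ref{thm:crit}}\label{app:crit}

Take $\varphi,\beta$ from Lemma~\ref{lem:local}. A minimum exists because $J$ is coercive. Let $\theta$ be any local minimum. It has an empty neuron by Lemma~\ref{lem:generic}, so Lemma~\ref{lem:host} applies. Put $R=\bigcup_jR_j$.

\paragraph{Step 1: No feature is displaced.}
By (S2) and Lemma~\ref{lem:host}(b), each feature has at most one host in $R$. Let $T$ be the set of features $j$ that have a host outside $A_j$. For $j\in T$, (S1) and Lemma~\ref{lem:host}(b) show that both neurons of $R_j$ host features other than $j$. These features belong to $T$, since $R_j$ is disjoint from $A_{j'}$ for $j'\ne j$. Thus $2|T|$ distinct neurons of $R$ host features in $T$. It follows that $2|T|\le|T|$, so $T$ is empty.

\paragraph{Step 2: The minimum is global.}
By Step 1, each $i\in A_j$ is empty or hosts $j$. In both cases $\Delta_{ij}\ge0$ on $B_j$. By (S1), the same holds for $i\notin A_j$. Lemma~\ref{lem:local}(b) now gives $|\psi_\rho|\le\lambda N_i$ everywhere, for every $i$. By \eqref{eq:cert}, $\theta$ is a global minimum, and all global minima have the same $z$ and $\rho$.

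\paragraph{Step 3: The minimum is unique.}
Let $\theta'$ be another local minimum, which is global by Step 2. Genericity on a ball containing both points gives $\|v_i'\|=\|v_i\|$ for all $i$. So the two networks have the same active neurons. By Step 1, an active neuron $i$ lies in some $A_j$ and hosts $j$ in both networks. Both $v_i$ and $v_i'$ lie on the unique zero ray of $\Delta_{ij}$ in $B_j$. Hence $v_i=v_i'$ and $a_i=s_jN_i(v_i)=a_i'$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Step 1: Hash values are spread out.}
Let $h_j$ be the direction of $Q\pi(u_j)$. We claim that
\begin{equation}\label{eq:spread}
\P\big(\angle(h_j,h_{j'})\le t\big)\le\frac{3t}{2\gamma}\qquad(j\ne j').
\end{equation}
This is trivial for $t>\pi/4$, so let $t\le\pi/4$. Let $\vartheta$ be the angle between the two signatures. The pair $(h_j,h_{j'})$ has the law of the directions of $g$ and $g\cos\vartheta+g'\sin\vartheta$, for independent standard Gaussians $g,g'\in\R^2$. Rotate so that $g=(\|g\|,0)$. The event then implies
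\[
|g_2'|\sin\vartheta\le\tan t\cdot\big|\|g\|\cos\vartheta+g_1'\sin\vartheta\big|.
\]
The last factor is independent of $g_2'$ and has second moment at most $2$. Since $\P(|g_2'|\le y)\le y\sqrt{2/\pi}$ and $\tan t\le4t/\pi$, the probability is at most $8t/(\pi^{3/2}\gamma)$. This proves \eqref{eq:spread}.

\paragraph{Step 2: Disjoint arcs.}
Let $m_0=\lceil20r^2/(\gamma\delta)\rceil\le m$. Let $R_j$ index the two points among $p_1,\dots,p_{m_0}$ that are nearest to $h_j$, and let $\alpha_j$ be the angular distance to the second. Given $Q$, this distance is the second order statistic of $m_0$ uniform variables on $[0,\pi]$. So $\alpha_j$ is independent of $Q$ and has mean $2\pi/(m_0+1)$. By \eqref{eq:spread}, the closed arcs of radius $\alpha_j$ around the $h_j$ are disjoint, except with probability at most
\begin{equation}\label{eq:collide}
\sum_{j\ne j'}\P\big(\angle(h_j,h_{j'})\le2\alpha_j\big)\le\frac{6\pi r^2}{\gamma(m_0+1)}<0.95\,\delta .
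\end{equation}

\paragraph{Step 3: Separation, uniformly in the width.}
When the arcs are disjoint, choose $\alpha_0>0$ so that the radii $\alpha_j+\alpha_0$ are below $\pi$ and the enlarged arcs are still disjoint. Let $A_j$ contain all $i\le m$ with $p_i$ in the $j$th enlarged arc. For unit $v$,
\[
\eps^{-1}\big(N_{i'}(v)^2-N_i(v)^2\big)=(p_i-p_{i'})^\top Q\pi(v)+\eps(\tau_{i'}-\tau_i).
\]
Consider the first term at $v=u_j$. For the pairs in (S1) it is at least $\|Q\pi(u_j)\|\,(\cos\alpha_j-\cos(\alpha_j+\alpha_0))>0$. For the finitely many pairs in (S2) it is almost surely nonzero. By continuity of $\pi$, there is $\varphi^*>0$, depending only on $Q,p_1,\dots,p_{m_0}$, such that (S1) and (S2) hold whenever $\varphi,\eps\le\varphi^*$.

Choose a deterministic $\varphi$, small enough for Theorem~\ref{thm:crit}, and a deterministic $K$, such that with probability at least $1-\delta$ the arcs are disjoint, $\varphi^*\ge\varphi$ and $\|Q\|_{\rm op}\le K$. Let $\beta$ correspond to $\varphi$, and take $\eps_0\le\varphi$ with $K\eps_0+\eps_0^2\le\beta$. On this event, \eqref{eq:hash} defines costs that are separating and $(K\eps+\eps^2)$-close. They are generic almost surely by Lemma~\ref{lem:generic}. Theorem~\ref{thm:crit} gives uniqueness.

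The estimate for $J(\theta^\star)$ follows from Lemma~\ref{lem:host} and \eqref{eq:lowerJ}, with $K\eps+\eps^2$ in place of $\beta$. The convergence statements follow by applying Lemmas~\ref{lem:local} and~\ref{lem:host} with ever smaller $\varphi$ and $\mathcal O$. None of these bounds involves $m$. \qed

\subsection{Proof of Theorem~\ref{thm:class}}\label{app:class}

For small $\varphi$ and $\eps$, we have $i\prec_ji'$ exactly when $c_{ij}<c_{i'j}$.

We first show that every feature is used. Consider a network with $J\le(1+\beta)J^*$ in which every active neuron is a host. Let $\mu_j'$ be the sum of $|a_i|\|v_i\|$ over the hosts of $j$. Then $\sum_j\mu_j'\le3J^*/\lambda$, so
\[
z=\sum_j\mu_j's_j\eta(Xu_j)+O(\varphi).
\]
Since $z\in\mathcal O$, linear independence gives $\mu_j'\ge\mu_j/2>0$ once $\varphi$ and $\mathcal O$ are small. We fix such $\varphi$ and $\mathcal O$, and then take $\eps$ small enough that the costs are $\beta$-close.

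\paragraph{Part (a).}
Let $\Theta_\sigma$ be the closed set on which $s_ja_{\sigma(j)}\ge0$ and $v_{\sigma(j)}\in B_j$ for all $j$, and all other neurons are empty. It contains a representation of $z^*$ with $J\le(1+\beta)J^*$. At a minimizer $\theta$ of $J$ on $\Theta_\sigma$, all the neurons $\sigma(j)$ are therefore active.

Rescaling such a neuron and varying its output weight stay within $\Theta_\sigma$. As in Lemma~\ref{lem:first}, we get $|a_{\sigma(j)}|=N_{\sigma(j)}(v_{\sigma(j)})$ and $\Delta_{\sigma(j)j}(v_{\sigma(j)})=0$. By Lemma~\ref{lem:local}(b), $v_{\sigma(j)}$ is interior to $B_j$. So all of Lemma~\ref{lem:first}(b) holds for this neuron, and convexity gives $\Delta_{\sigma(j)j}\ge0$ on $B_j$.

For an empty neuron $i$, stability now gives $\Delta_{ij}\ge0$ on $B_j$ for all $j$. Hence $|\psi_\rho|\le\lambda N_i$ everywhere. All terms in \eqref{eq:cert} are then nonnegative for $\theta'$ near $\theta$, so $\theta$ is a local minimum of $J$.

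\paragraph{Part (b).}
For almost every $\tau$ the costs are generic, so Lemma~\ref{lem:host} applies to every local minimum. Each feature has a host, as shown above. By Lemma~\ref{lem:host}(b), this host is unique and no empty neuron is cheaper. The hosts thus form a stable assignment $\sigma$.

Let two local minima have the same $\sigma$. By \eqref{eq:cert} and Lemma~\ref{lem:host}(a), both minimize $J$ on $\Theta_\sigma$, and they have the same $z$. Their neurons therefore lie on the same rays. Linear independence (Lemma~\ref{lem:generic}) determines the products $|a_i|\|v_i\|$, and the balance $|a_i|=N_i(v_i)$ then determines the network. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Step 1: The dataset.}
There is a multiset of $O(r^2)$ vectors in $\{\pm1\}^r$ such that, for a uniformly chosen element, any four or fewer coordinates are independent uniform signs \citep{abi}. Add the negatives of all its elements, and flip coordinates so that it contains $-\mathbf 1$. These are the $n$ inputs. Put $\rho_b=2\lambda/n$, except that one copy of $-\mathbf 1$ receives $\lambda/n$. For a uniformly chosen input $x$,
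\[
0\le\psi_\rho(u)=\lambda\,\E|x^\top u|-\tfrac\lambda n\,\eta(-\mathbf 1^\top u)\le\lambda\big(\E(x^\top u)^2\big)^{1/2}=\lambda\|u\|.
\]
For a unit vector, equality on the right requires $(x^\top u)^2$ to be constant. Its variance is $4\sum_{c<c'}u_c^2u_{c'}^2$, so $u=\pm e_j$. The subtracted term rules out $-e_j$, while $\psi_\rho(e_j)=\lambda$.

Let $z^*=\sum_j\eta(Xe_j)$ and $L(z)=\frac12\|z-z^*-\rho\|^2$. Then $\langle\rho,z^*\rangle=\lambda r\ge\lambda\Omega(z^*)\ge\langle\rho,z^*\rangle$, so \eqref{eq:opt} holds. The optimal features are exactly the pairs $(+,e_j)$. No input is orthogonal to any $e_j$. The vectors $\eta(Xe_j)=\frac12(\mathbf 1+Xe_j)$ are independent, because $\mathbf 1,Xe_1,\dots,Xe_r$ are orthogonal.

\paragraph{Step 2: Collisions.}
After the embedding, the features are $r$ distinct random coordinate vectors of $\R^d$. Let $d_i$ count the coordinate vectors whose cheapest neuron is $i$. By Maclaurin's inequality, the probability that the $r$ cheapest neurons are distinct is
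\[
\binom dr^{-1}\sum_{|I|=r}\prod_{i\in I}d_i\ \le\ \binom dr^{-1}\binom mr\Big(\frac dm\Big)^r=\prod_{j=0}^{r-1}\frac{1-j/m}{1-j/d}\ \le\ \prod_{j=0}^{r-1}\Big(1-\frac j{2m}\Big)\le e^{-r(r-1)/(4m)}.
\]
Letting the features choose in turn their cheapest free neuron always produces a stable assignment. If two features share a cheapest neuron, starting with one or with the other gives different assignments. Theorem~\ref{thm:class}(a) completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:sparse}}\label{app:sparse}

\paragraph{Step 1: Reduction to costs.}
On the original data, neuron $i$ has weight $v_i=U^\top\Diag(D_{i,:})w_i\in\R^k$. Let $S_i=U^\top\Diag(D_{i,:})^2U$, the Gram matrix of \citet{burgin}. If $S_i$ is invertible, then $\|w_i\|^2=v_i^\top S_i^{-1}v_i+\|w_i^\perp\|^2$, where $w_i^\perp$ is the component in the kernel of $w_i\mapsto v_i$. Local minima have $w_i^\perp=0$. They correspond bijectively to the local minima of \eqref{eq:J} with $N_i(v)^2=v^\top S_i^{-1}v$.

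\paragraph{Step 2: Gaussian prices.}
Write $U=\Gamma(\Gamma^\top\Gamma)^{-1/2}$, where $\Gamma$ is standard Gaussian with rows $g_c$. Put $\Sigma=\Gamma^\top\Gamma/d$, which tends to $I$ in probability. Then
\[
\sqrt d\,(S_i-I)=\Sigma^{-1/2}\Big(d^{-1/2}\sum_{c=1}^d(M_{ic}/q-1)\,g_cg_c^\top\Big)\Sigma^{-1/2}.
\]
By the central limit theorem, the matrices $\sqrt d\,(S_i^{-1}-I)$ converge jointly in law to independent centered Gaussian matrices $G_i$ with
\[
\operatorname{Cov}\big(u^\top G_iu,\ u'^\top G_iu'\big)=\tfrac{1-q}q\,\big(1+2\langle u,u'\rangle^2\big)\qquad(\|u\|=\|u'\|=1).
\]
In particular, for every $\beta>0$ the costs are $\beta$-close with probability tending to one.

After normalization, any two columns of the limiting prices $c_{ij}=u_j^\top G_iu_j$ are $\varrho$-correlated standard Gaussian vectors $g,g'$, with $0<\varrho\le(1+2\chi^2)/3$. Gaussian hypercontractivity gives $\P(g\in A,\,g'\in A)\le\P(g\in A)^{2/(1+\varrho)}$ for every measurable $A$ \citep{odonnell}. Apply this to the event that coordinate $i$ is among the two smallest, and sum over $i$ and over pairs of features. The sets $R_j$ of the two cheapest neurons are then disjoint, except with probability at most
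\[
\binom r2\,m\,(2/m)^{3/(2+\chi^2)}\le2r^2m^{-(1-\chi^2)/(2+\chi^2)}.
\]
Almost surely there are no ties. So, when the $R_j$ are disjoint, the quadratic forms $G_i$ satisfy (S1) and (S2) with $A_j=R_j$ for small $\varphi$. For fixed $\varphi$, this is an open condition on $(G_i)$. By the portmanteau theorem, its probability bounds from below the lower limit of the probability that the costs are separating.

\paragraph{Step 3: Genericity.}
With probability tending to one, each of the patterns $0,e_1,\dots,e_m$ occurs in at least $k$ columns of $M$. Condition on such a mask. The sums of $g_cg_c^\top$ over these $m+1$ groups are independent Wishart matrices with densities. Given the other rows of $\Gamma$, the matrices $T_0=\Gamma^\top\Gamma$ and $T_i=\sum_cM_{ic}g_cg_c^\top$ are an invertible affine function of these sums. So they have a joint density. The same then holds for the matrices $S_i=q^{-1}T_0^{-1/2}T_iT_0^{-1/2}$ and for their inverses. By Lemma~\ref{lem:generic} and Fubini's theorem, the costs are generic almost surely.

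Now apply Theorem~\ref{thm:crit}, let $d\to\infty$, and then let $\varphi\to0$. \qed

\section{Proofs from Section~\ref{sec:lmc}}\label{app:lmc}

\subsection{Proof of Corollary~\ref{cor:train}}

\begin{lemma}[Accumulation points]\label{lem:descent}
Let $J$ be continuous and coercive. Almost surely, a perturbed descent of radius $\omega$ is bounded and all its accumulation points are $\omega$-minima.
\end{lemma}

\begin{proof}
Boundedness follows because $J(\theta_t)$ is nonincreasing. If $\theta$ is not an $\omega$-minimum, there are open rational balls $\mathcal B\ni\theta$ and $\mathcal B'$ with $\sup_{\mathcal B'}J<\inf_{\mathcal B}J$, such that all distances between them are below $\omega$. At each visit to $\mathcal B$, the trial point lands in $\mathcal B'$ with a fixed positive probability, and after that $\mathcal B$ is never visited again. Hence $\mathcal B$ is visited finitely often, almost surely. There are countably many such pairs of balls.
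\end{proof}

Every $\omega$-minimum is a local minimum, so part (a) follows.

For part (b), $J$ is locally Lipschitz and definable in the real exponential field. Such a function has finitely many Clarke critical values \citep{bolte}. Along any solution of $\dot\theta\in-\partial J(\theta)$ it satisfies $\frac d{dt}J=-\dist(0,\partial J)^2$ almost everywhere \citep{davis}. By coercivity, each flow is therefore bounded and has a critical accumulation point, and all critical points lie in a compact set.

Choose $\omega$ so small that perturbing a critical point raises $J$ by less than the smallest gap between critical values. The endpoints $\theta_t$ of the flows satisfy $J(\theta_{t+1})\le J(\theta_t+\zeta_t)$, and hence also $J(\theta_{t+1})\le J(\theta_t)$. They form a perturbed descent, so $J(\theta_t)\to J(\theta^\star)$. Only finitely many values occur, so eventually $\theta_t=\theta^\star$. \qed

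\subsection{Proof of Proposition~\ref{prop:offset}}

Up to a constant, $J=J_0-\lambda\sigma_F\langle G,V\rangle$. By \eqref{eq:opt} and nondegeneracy, the minimizers of $J_0$ form the following set $\M$. Each neuron is either empty or has a label $j$ and equals $t_i(s_j,u_j)$ with $t_i>0$. The squares $t_i^2$ with label $j$ sum to $\mu_j$.

Put $g_{ij}=G_{i,:}u_j$; these numbers are almost surely nonzero. Call a labeling \emph{admissible} if all labels occur, every neuron $i$ with label $j$ has $g_{ij}>0$, and every unlabeled neuron has $g_{ij}<0$ for all $j$. Given such a labeling, choose $t_i$ proportional to $g_{ij}$ within each label. The resulting point $\theta^0$ is a strict local maximum of $\langle G,V\rangle$ on $\M$. Indeed, nearby points keep all existing labels, newly labeled neurons contribute negatively, and Cauchy--Schwarz applies to the remaining neurons within each label.

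Minimize $J$ on a small closed ball around $\theta^0$. As $\sigma_F\to0$, every limit point of the minimizers lies in $\M$ and has $\langle G,V\rangle$ at least as large as $\theta^0$ does. It therefore equals $\theta^0$. So $\theta^0$ is a limit of local minima of $J$.

With probability tending to one, we can reserve $r$ neurons that carry the $r$ labels admissibly. Let $T$ be the set of other neurons with $g_{i1},g_{i2}>0$. Since $u_1\ne-u_2$, the law of large numbers gives $c'>0$ such that, with probability tending to one,
\[
|T|\ge c'm,\qquad \sum_{i\in T}g_{i1}^2\ge c'\sum_{i=1}^mg_{i1}^2 .
\]
Each neuron of $T$ can receive label $1$ or $2$, which gives $2^{|T|}$ local minima. Compare the labeling that gives all of $T$ label $1$ with the one that gives all of $T$ label $2$. The corresponding points of $\M$ have squared distance at least $c'\mu_1\sin^2\angle(u_1,u_2)>0$. Inequality \eqref{eq:barrier} gives the barrier. \qed

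\subsection{Proof of Theorem~\ref{thm:deep}}

\paragraph{Step 1: The distinguished copy.}
We define assignments $\sigma_1,\dots,\sigma_H$ recursively. Place the columns of $Y^{(\ell)}$ according to $\sigma_{\ell-1}$, with $\sigma_0$ the identity, and call the resulting rows $y_j$. Let $\sigma_\ell(j)$ be the neuron that minimizes $c_{ij}^{(\ell)}=-p_i^{(\ell)\top}Q^{(\ell)}\pi(y_j)$. The rows $y_j$ have separation at least $\gamma$ and are independent of the randomness in layer $\ell$.

Apply the first inequality of \eqref{eq:collide} with $m_0=m$ in each layer. With probability at least $1-0.95\delta$, in every layer the pairs of the two cheapest neurons of the rows are disjoint, and there are no ties. On this event, $\sigma_\ell$ is the only stable assignment for $c^{(\ell)}$. Indeed, a stable assignment must occupy the cheapest neuron of every row. It therefore leaves all second cheapest neurons empty, which forces each row into its own cheapest neuron. Let $\theta^\star$ be the copy defined by $\sigma_1,\dots,\sigma_H$.

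\paragraph{Step 2: No other copy is a local minimum of $\Pi$ on $\M$.}
Parametrize $\M$ by the matrices $P_\ell=Z_\ell^{\odot2}$, whose columns are probability vectors with disjoint supports. With the other layers fixed, $\Pi$ is affine in $P_\ell$. Consider a local minimum of $\Pi$ on $\M$, and suppose inductively that layer $\ell-1$ is placed by $\sigma_{\ell-1}$. The coefficient of $(P_\ell)_{ij}$ is $\kappa^{\ell-1}\big(c_{ij}^{(\ell)}+O(\kappa)\big)$. The error comes from layer $\ell+1$ and is uniform on $\M$.

So for $\kappa$ below a positive random threshold, these coefficients have the same strict order in each column as the prices. Mass can be moved within the support of a column, and also into an empty row. Hence each column is supported on one neuron, and these neurons form a stable assignment, which must be $\sigma_\ell$. By induction, the local minimum is $\theta^\star$. A sufficiently small deterministic $\kappa$ lies below the threshold, except on a further event of probability at most $0.05\delta$.

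\paragraph{Step 3: Passing to the limit.}
For (a), let $\theta^0\in\M$ be a limit point of $\theta_\eps$, and pass to a subsequence that converges to it. Taking limits shows that $\theta^0$ is an $\omega$-minimum of $J_0$. Thus $J_0(\theta_\eps)\ge J_0(\theta^0)$ for small $\eps$. Let $\theta'\in\M$ satisfy $\|\theta'-\theta^0\|<\omega$. For small $\eps$ we have
\[
J_\eps(\theta_\eps)\le J_\eps(\theta'),\qquad J_0(\theta')=J_0(\theta^0)\le J_0(\theta_\eps).
\]
Hence $\Pi(\theta_\eps)\le\Pi(\theta')$, and in the limit $\Pi(\theta^0)\le\Pi(\theta')$. Step 2 gives $\theta^0=\theta^\star$. Since $\M$ is compact, $\theta_\eps\to\theta^\star$.

For (b), minimize $J_\eps$ on the closed $2\omega$-neighborhood of $\M$. The minimizers approach $\M$ as $\eps\to0$, so they are eventually $\omega$-minima. \qed

\end{document}
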